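\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\nc}{\mathrel{|\!\!\sim}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{The Logic of Belief Revision from Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodman and Salow \cite{GS23} define belief from a prior, a question and a threshold, and show that exactly two of five familiar principles of belief revision are then valid. This paper determines all the valid Horn rules. Their two principles are special cases of principles about any finite number of `linked' bodies of evidence. Together with three elementary rules, these derive exactly the Horn rules that hold at every threshold, and no finite list of principles could do so. The logic grows strictly with the threshold, and I also characterize the Horn rules that hold at all sufficiently high thresholds. For arbitrary Boolean combinations of conditional beliefs, validity at all thresholds above a fixed rational number in $[0,1)$ is coNP-complete. Finally, I prove two representation theorems over finitely many worlds: one for nested evidence, with the threshold left free, and one for each fixed threshold, assuming orthogonality for all definable evidence. Throughout, priors are discrete and positive, and thresholds lie strictly between $0$ and $1$.
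\end{abstract}

\section{Probability Structures}

The following two definitions are Goodman and Salow's \cite{GS23}, who build on \cite{GS21}.

\begin{definition}
A \emph{probability structure} $\langle S,\mathcal{E},Q,Pr,t\rangle$ consists of a non-empty set $S$ of \emph{states}, a family $\mathcal{E}$ of non-empty subsets of $S$ (\emph{bodies of evidence}), a partition $Q$ of $S$ into \emph{answers}, a \emph{prior} $Pr$ on $S$, and a \emph{threshold} $t$.
\end{definition}

\noindent I assume throughout that $S$ is countable, that each state has positive probability, and that $0<t<1$. Let $[s]$ be the answer containing $s$, and let $Pr_E=Pr(\cdot\,|E)$.

\begin{definition}
$B(E)=\{s\in E: Pr_E(\{s':Pr_E([s'])>Pr_E([s])\})<t\}$.
\end{definition}

\noindent Someone whose evidence is $E$ believes the supersets of $B(E)$. She thus leaves open the likeliest answers, stopping once they reach the threshold and keeping any ties. In particular:
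\begin{itemize}
\item[] \textsc{threshold}: $Pr(B(E))\geq t\,Pr(E)$.
\end{itemize}
The definition of $B$ does not involve $\mathcal{E}$, so I apply it to every non-empty set, and put $B(\emptyset)=\emptyset$.

To ask for \emph{all} the valid principles we need a language. Take any finite set of sentence letters, let $W$ be the set of their truth assignments (\emph{worlds}), and identify each formula with the set of worlds satisfying it. A \emph{conditional} $A\nc C$ says that one believes $C$ on evidence $A$. A \emph{principle} is a Boolean combination of conditionals. A (Horn) \emph{rule} is a principle saying that finitely many conditionals, its premises, imply a further conditional.

\begin{definition}
A \emph{model} is a probability structure with a map $\pi:S\to W$. It is a model \emph{on} $V=\pi[S]$. Put
\[\mu(A)=Pr(\pi^{-1}A),\qquad b(A)=\pi[B(\pi^{-1}A)].\]
The conditional $A\nc C$ is true if $b(A)\subseteq C$. A principle is \emph{valid at $t$} if it is true in all models with threshold $t$, and \emph{valid} if it is valid at every $t$.
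\end{definition}

A \emph{selection function} on a non-empty $V\subseteq W$ assigns to each non-empty $E\subseteq V$ a non-empty $g(E)\subseteq E$, with $g(\emptyset)=\emptyset$. It makes $A\nc C$ true if $g(A\cap V)\subseteq C$. Each model on $V$ induces such a function, namely $b$. A measure on $V$ is \emph{positive} if it gives each member of $V$ positive mass.

\section{Principles and Results}

The main result of \cite{GS23} is that the following two principles are valid:
\begin{itemize}
\item[$\Box-$] If $B(E)\subseteq p$, then $B(E\cap p)\subseteq B(E)$.
\item[$\Box R$] If $B(E)\subseteq p$, then $B(E)\cap B(E\cap p)\neq\emptyset$.
\end{itemize}
Three others are shown to fail: $\Box+$, which reverses the inclusion in the conclusion of $\Box-$, and $\Diamond-$ and $\Diamond R$, which weaken the hypothesis above to $B(E)\cap p\neq\emptyset$. The logic of $\nc$ is left there as a topic for further work.

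That logic contains more than $\Box-$ and $\Box R$. Consider:
\begin{quote}
\textbf{Three Witnesses}\\
If you learned only what the first witness has to say, you would believe what the second has to say. Likewise for the second and the third, and for the third and the first. In fact you hear all three.
\end{quote}
No single testimony need lead you to believe all three, so $\Box-$ need not apply. Yet, as we will see, you must end up believing everything you would have believed on any one of them. The relevant feature of the case is this:

\begin{definition}
Non-empty sets $E_1,\dots,E_n$ ($n\geq1$) are \emph{linked} if for every non-empty $I\subsetneq\{1,\dots,n\}$ there is a $k\notin I$ with $\bigcap_{i\in I}B(E_i)\subseteq E_k$.
\end{definition}

\noindent Every loop $B(E_1)\subseteq E_2,\dots,B(E_n)\subseteq E_1$ is linked. Here are three principles about linked $E_1,\dots,E_n$:
\begin{itemize}
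\item[] \textsc{rarity}: The least probable of them yields the strongest beliefs.\\
\hspace*{1em} If $Pr(E_j)\leq Pr(E_i)$ for all $i$, then $B(E_j)\subseteq B(E_i)$ for all $i$.
\item[$L-$] Pooling them preserves every belief that any one of them yields.\\
\hspace*{1em} $B(\bigcap_iE_i)\subseteq\bigcap_iB(E_i)$.
\item[$LR$] The beliefs they yield are jointly consistent.\\
\hspace*{1em} $\bigcap_iB(E_i)\neq\emptyset$.
\end{itemize}
If $B(E)\subseteq p$, then $E$ and $E\cap p$ are linked. So $\Box-$ and $\Box R$ are instances of $L-$ and $LR$ with $n=2$. All these notions make sense with a selection function in place of $B$ and a positive measure in place of $Pr$.

\begin{proposition}\label{p:sound}
\textsc{rarity}, $L-$ and $LR$ hold in every probability structure.
\end{proposition}

To turn the last two into rules, call conditionals $A_1\nc C_1,\dots,A_n\nc C_n$ \emph{linked} if for every non-empty $I\subsetneq\{1,\dots,n\}$ there is a $k\notin I$ with $\bigcap_{i\in I}C_i\subseteq A_k$. This is a matter of classical logic alone. The calculus $\mathbf{L}$ consists of the following:
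\begin{enumerate}
\item \emph{Reflexivity.} Infer $A\nc A$.
\item \emph{Closure.} From $A\nc C$ and $A\nc C'$ infer $A\nc X$, if $C\cap C'\subseteq X$.
\item \emph{Void.} From $X\nc\emptyset$ and $A\nc C$ infer $A'\nc C$, if $A\setminus X=A'\setminus X$.
\item $L-$. From linked conditionals $A_i\nc C_i$ infer $\bigcap_iA_i\nc\bigcap_iC_i$.
\item $LR$. From linked conditionals $A_i\nc C_i$ with $\bigcap_iC_i=\emptyset$ infer $A_1\nc\emptyset$.
\end{enumerate}
A rule is \emph{derivable} if $\mathbf{L}$ leads from its premises to its conclusion. The main result of this paper is:

\begin{proposition}\label{p:complete}
A rule is valid if and only if it is derivable in $\mathbf{L}$. Every underivable rule fails in a finite model.
\end{proposition}

The schemas $L-$ and $LR$ have instances with any number of premises. This is unavoidable, even if we restrict the threshold and allow axioms that are not rules:

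\begin{proposition}\label{p:infinite}
Let $\Gamma$ be a finite set of principles, each valid at some threshold. Then some selection function makes all substitution instances of $\Gamma$ true and violates $L-$.
\end{proposition}

\noindent In particular, $L-$ does not follow from $\Box-$ and $\Box R$.

\section{Thresholds}

Proposition~\ref{p:complete} concerns rules that hold whatever the threshold. Some further rules hold when it is high:
\begin{quote}
\textbf{Three Suspects}\\
With suspects 1, 2 and 3 all in play, you would believe that 3 is innocent. With only 1 and 2 in play, you would believe that 1 is guilty. With only 2 and 3 in play, you would believe that 2 is guilty. In fact only 1 and 3 are in play.
\end{quote}
If $t\geq\frac12$, you must believe that 1 is guilty. For $\{1,2,3\}$, $\{1,2\}$ and $\{1,3\}$ form a loop, and \textsc{threshold} makes 2 at least as probable as 3, so \textsc{rarity} applies to $\{1,3\}$. If $t=\frac13$, you need not. Take the finest question, with one state of mass $\frac6{42}$ for suspect 1, three of mass $\frac4{42}$ for suspect 2, and eight of mass $\frac3{42}$ for suspect 3. The three premises are true, but $b(\{1,3\})=\{1,3\}$.

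In fact no two thresholds have the same logic:

\begin{proposition}\label{p:chain}
If $t<t'$, then every principle valid at $t$ is valid at $t'$, and some rule valid at $t'$ is not valid at $t$.
\end{proposition}

\noindent The sets of rules valid at the various thresholds therefore form a strictly increasing chain, whose intersection is given by $\mathbf{L}$. Its union is accounted for by the two facts used in \textbf{Three Suspects}:

\begin{proposition}\label{p:high}
For any rule, the following are equivalent.
\begin{enumerate}
\item[(a)] It is valid at some threshold.
\item[(b)] It is valid at all sufficiently high thresholds.
\item[(c)] There is a $\theta<1$ such that the rule is made true by every selection function $g$ that, for some positive measure $\mu$, satisfies \textsc{rarity} and has $\mu(g(E))\geq\theta\mu(E)$ for all $E$.
\end{enumerate}
\end{proposition}

For many rules the threshold makes no difference. Given premises $A_i\nc C_i$, let $N=W\setminus\bigcup_i(A_i\setminus C_i)$ be the set of worlds that are exceptions to none of them. Call a rule \emph{unexceptional} if the antecedent of each premise meets $N$. This holds, for instance, when the antecedents and consequents of the premises are jointly consistent.

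\begin{proposition}\label{p:calm}
For every $t$, an unexceptional rule is valid at $t$ if and only if it is derivable in $\mathbf{L}$.
\end{proposition}

Some principles, such as $\Diamond-$, are not rules. And one may care about an intermediate range of thresholds, such as the range $t>\frac12$ considered in \cite{GS23}. The next result covers both situations. Principles are here given as formulas.

\begin{proposition}\label{p:conp}
For each rational $\theta\in[0,1)$, deciding whether a principle is valid at all thresholds $t>\theta$ is coNP-complete.
\end{proposition}

\section{Orthogonality and Nestedness}

Goodman and Salow discuss two constraints on $\mathcal{E}$. The first can be put as follows:
\begin{itemize}
\item[] \textsc{orthogonality}: For each $E\in\mathcal{E}$, $Pr(E|q)$ is the same for all answers $q$ that meet $E$.
\end{itemize}
They show that it validates two further principles, one of which is $\Diamond R$. Call a model \emph{orthogonal} if the constraint holds for every non-empty set of the form $\pi^{-1}A$. We can say exactly which patterns of belief such models allow, at each threshold.

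Let $\emptyset\neq G_i\subseteq E_i\subseteq V$ for $1\leq i\leq n$, and put $G_{n+1}=V$. For $c\in\mathbb{R}^n$, $v\in V$ and $1\leq l\leq n+1$, let
\[\Delta_c(v,l)=\sum_{i\geq l,\ v\in E_i}c_i\;-\;t\sum_{i:\ v\in E_i}c_i .\]
Let $l(v)$ be the least $l$ with $v\in G_l$. The two relevant conditions are:
\begin{itemize}
\item[] \textsc{persistence}: $G_i\cap E_j\subseteq G_j$ whenever $i<j\leq n$.
\item[] \textsc{cancellation}: For every $c$, if $\Delta_c(v,l)\geq0$ whenever $v\in G_l$, then $\Delta_c(v,l(v))=0$ for all $v$.
\end{itemize}

\begin{proposition}\label{p:orth}
There is an orthogonal model on $V$ with threshold $t$ and $b(E_i)=G_i$ for all $i\leq n$ if and only if the pairs $(E_i,G_i)$ can be numbered so that \textsc{persistence} and \textsc{cancellation} hold.
\end{proposition}

The second constraint is that the bodies of evidence be \emph{nested}: any two are disjoint or related by inclusion. If the threshold is left free, then for nested evidence $\Box-$ is the only restriction on belief.

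\begin{proposition}\label{p:nested}
Let $\D$ be a nested family of non-empty subsets of $W$, and let $\emptyset\neq g(E)\subseteq E$ for $E\in\D$. Some model has $b=g$ on $\D$ if and only if $g(F)\subseteq g(E)$ whenever $E,F\in\D$ and $g(E)\subseteq F\subseteq E$.
\end{proposition}

\section{Comparisons}

\subsection{Qualitative theories}

Besides \cite{GS23}, the closest work is Goodman and Salow's \cite{GS25}, which uses probabilistically generated normality orders to argue that a family of orthodox revision principles fail. I know of no earlier completeness theorem for probability structures.

Loops come from Kraus, Lehmann and Magidor \cite{KLM}. Their rule Loop makes all members of a loop yield the same beliefs, and so entails $\Box+$. The principles $L-$ and $LR$ describe what remains of it in the present setting. The lists used in the appendix are weighted relatives of their cumulative ordered models, in which states are labelled by sets of worlds.

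Booth and Varzinczak \cite{BV} axiomatize revision based on interval orders and biorders. Their operators obey the rule Or, which leads from $A\nc C$ and $A'\nc C$ to $A\cup A'\nc C$. Or fails in the model for \textbf{Three Suspects}, with $A=\{1,2\}$, $A'=\{3\}$ and $C=\{1,3\}$.

\subsection{Probabilistic theories}

For Lockean belief, Paris and Simmonds \cite{PS} answered a question of Hawthorne and Makinson \cite{HM} by giving a complete infinite set of Horn rules and showing that no finite set suffices. Propositions~\ref{p:complete} and~\ref{p:infinite} do the same for probability structures. The rules are different, since Lockean belief is not closed under conjunction. Lin and Kelly \cite{LK} obtain Adams's conditional logic, which includes Or and $\Box+$, from their acceptance rules.

For Leitgeb's stability rule, Mierzewski \cite{M} proves a representation theorem using cancellation conditions in the manner of Scott \cite{Scott}. Proposition~\ref{p:orth} applies the same general method, linear duality, to a different rule.

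Two other ideas are borrowed. Ranking worlds by order of magnitude, and testing antecedents against the exception-free worlds, go back to Adams \cite{Adams}; see also \cite{Pearl}. Obtaining small models from sparse solutions of linear systems follows Fagin, Halpern and Megiddo \cite{FHM}. The additional step needed here is Lemma~\ref{l:score}. An answer's probability fixes both its place in the ranking and its contribution to the threshold, and the lemma separates these two roles.

\section{Further work}

Three problems remain. First, I have not axiomatized all the rules valid at a single threshold, only the unexceptional ones. Second, Proposition~\ref{p:conp} decides the principles that are not rules, but gives no calculus for them. Third, Proposition~\ref{p:orth} imposes \textsc{orthogonality} on all definable evidence, and does not cover structures that satisfy it only for a smaller family.

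\appendix
\section{Proofs}
\setcounter{proposition}{0}

For non-empty $E\subseteq S$, arrange the positive numbers $Pr(q\cap E)$, $q\in Q$, in non-increasing order. Since $0<t<1$, there is a first term at which their partial sums reach $t\,Pr(E)$. Call its value the \emph{cutoff} $\lambda(E)$. Then
\[B(E)=E\cap\bigcup\{q:Pr(q\cap E)\geq\lambda(E)\}\neq\emptyset.\]
Also, $\lambda(E)$ is the largest $x$ such that the terms of size at least $x$ sum to at least $t\,Pr(E)$.

\begin{proposition}
\textsc{rarity}, $L-$ and $LR$ hold in every probability structure.
\end{proposition}

\begin{proof}
Suppose $E\neq\emptyset$ and $B(E)\subseteq F$. Then $q\cap E\subseteq q\cap F$ for each answer $q$ with $Pr(q\cap E)\geq\lambda(E)$. Hence:
\begin{enumerate}
\item[(i)] if $\lambda(F)\leq\lambda(E)$, then $B(E)\subseteq B(F)$;
\item[(ii)] if $Pr(F)\leq Pr(E)$, then $\lambda(F)\geq\lambda(E)$, since these answers already supply mass at least $t\,Pr(F)$ within $F$.
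\end{enumerate}
Let $E_1,\dots,E_n$ be linked, let $E_j$ have greatest cutoff, and put $I=\{i:B(E_j)\subseteq B(E_i)\}$. If $I$ were a proper subset of the indices, some $k\notin I$ would have $B(E_j)\subseteq E_k$, and (i) would put $k$ in $I$. So $B(E_j)\subseteq B(E_i)$ for all $i$, which gives $LR$.

By (ii), any least probable $E_i$ also has greatest cutoff, and so can serve as $E_j$. This gives \textsc{rarity}. Finally, let $F=\bigcap_iE_i$. Since $B(E_j)\subseteq F\subseteq E_j$, the pair $E_j,F$ is linked, and \textsc{rarity} gives $B(F)\subseteq B(E_j)$. This gives $L-$.
\end{proof}

The next three lemmas supply the models needed for the remaining results.

\begin{definition}
Let $\D$ be a family of non-empty subsets of a non-empty $V\subseteq W$. A \emph{scoring} for $\D$ consists of a positive measure $\nu$ on $V$ (the \emph{quota}), a cutoff $\lambda_E>0$ for each $E\in\D$, and finitely many \emph{tokens}. Each token $\tau$ has a \emph{site} $v_\tau\in V$, a \emph{weight} $m_\tau>0$, and a \emph{score} $\sigma_\tau$, which is a non-negative measure on $V$ whose support contains $v_\tau$. Writing $m$ for total weight, we require for each $E\in\D$ that
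\begin{equation}\label{e:cut}
m\{\tau:v_\tau\in E,\ \sigma_\tau(E)>\lambda_E\}\;<\;\nu(E)\;\leq\;m\{\tau:v_\tau\in E,\ \sigma_\tau(E)\geq\lambda_E\}.
\end{equation}
The tokens counted on the right are \emph{retained} at $E$. The scoring \emph{yields} the function
\[f(E)=E\cap\bigcup\{\supp\sigma_\tau:\tau\text{ is retained at }E\}.\]
It \emph{permits} $t$ if $t\,m(v)<\nu(v)$ for all $v\in V$, where $m(v)$ is the total weight of tokens with site $v$.
\end{definition}

\noindent Every scoring permits all sufficiently small thresholds. Note also that, given the tokens and the quota, at most one value of $\lambda_E$ satisfies (\ref{e:cut}).

\begin{lemma}\label{l:score}
(i) If a scoring permits $t$ and yields $f$, then some finite model on $V$ with threshold $t$ has $b=f$ on $\D$.

(ii) For any model on $V$ with threshold $t$ and any $\D$, some scoring with $\nu(v)=t\,m(v)$ for all $v$ yields $b$ on $\D$. In it, every member of $b(E)$ is the site of a token retained at $E$.
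\end{lemma}

\begin{proof}
(i) Multiply $\nu$ by a number slightly below $1$, so that both inequalities in (\ref{e:cut}) are strict and $t$ is still permitted. Perturb the weights to make them rational, preserving these strict inequalities. Then scale weights and quota together so that the weights are integers.

For each token $\tau$ create $m_\tau$ answers. Each has one state over every $w\in\supp\sigma_\tau$. This state has mass $1+\epsilon\sigma_\tau(w)$ if $w=v_\tau$, and mass $\epsilon\sigma_\tau(w)$ otherwise. For small $\epsilon>0$, the total mass over each $v$ is less than $\nu(v)/t$. Bring it to exactly $\nu(v)/t$ by adding finitely many singleton answers of mass less than $1$. Let $Pr$ be proportional to mass. The mass needed to reach the threshold on evidence $E$ is then $\nu(E)$.

Fix $E\in\D$. An answer made from a token with $v_\tau\in E$ has mass $1+\epsilon\sigma_\tau(E)$ over $E$. For small $\epsilon$, every other answer has mass less than $1$ over $E$. Consider the answers whose mass over $E$ exceeds $1+\epsilon\lambda_E$, and those whose mass over $E$ is at least $1+\epsilon\lambda_E$. As $\epsilon\to0$, the total masses over $E$ of these two groups tend to the left and right sides of (\ref{e:cut}). So for small $\epsilon$ the first total is below $\nu(E)$ and the second is above it. The answers left open are therefore exactly those made from retained tokens, and $b(E)=f(E)$. One $\epsilon$ serves for the finitely many $E$.

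(ii) Make each state $s$ a token with site $\pi(s)$, weight $Pr(\{s\})$ and score $\sigma_s(X)=Pr([s]\cap\pi^{-1}X)$. Let $\nu=t\mu$ and $\lambda_E=\lambda(\pi^{-1}E)$. Everything except finiteness follows from the definition of the cutoff. Now group the tokens by site, by support, and by the signs of the numbers $\sigma_s(E)-\lambda_E$. There are finitely many groups. Keep one token from each and give it the weight of its group.
\end{proof}

Most of the scorings below have a simple form. Fix a quota $\nu$. A \emph{list} is a finite sequence of non-empty sets $X_k\subseteq V$, each with a site in $X_k$ and a weight $m_k>0$. Sites that I do not specify are arbitrary. At any point in the list, the \emph{deficit} $d(E)$ is $\nu(E)$ minus the total weight of the entries so far that are subsets of $E$. A non-empty set is \emph{open} while its deficit is positive, and \emph{closed} afterwards.

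\begin{lemma}\label{l:list}
If a list closes every member of $\D$, then a scoring with the same quota, sites and weights yields
\[f(E)=\bigcup\{X_k:X_k\subseteq E\text{ and $E$ is open just before entry }k\}.\]
\end{lemma}

\begin{proof}
Choose $1>c_1>c_2>\dots>1-1/|V|$. Let the $k$th score spread mass $c_k$ evenly over $X_k$. It gives $E$ the value $c_k$ if $X_k\subseteq E$, and at most $1-1/|V|$ otherwise. Let $\lambda_E=c_k$, where entry $k$ is the one that closes $E$. Then (\ref{e:cut}) holds, and the retained tokens are the entries displayed.
\end{proof}

Now let $g$ be a selection function on $V$, and understand `linked' in terms of $g$. We will twice use the following fact:
\begin{itemize}
\item[$(*)$] If $E\cap N\subseteq g(E)$ for each member $E$ of a linked family, then all its members have the same intersection with $N$.
\end{itemize}
For suppose $v\in N$ lies in some members but not all. Then $v\in g(E)$ for each member $E$ containing $v$. Linkedness, applied to those members, puts $v$ in a further member, which is impossible.

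Let $\emptyset\neq A\subseteq V$. A positive measure $\mu$ on $V$ \emph{favours} $A$ if \textsc{rarity} holds at $A$: whenever $A$ has least $\mu$-measure in a linked family, $g(A)\subseteq g(E)$ for all $E$ in that family. A model on $V$ \emph{fits} $(g,A)$ if $b(E)\subseteq g(E)$ for all $E\subseteq V$ and $b(A)=g(A)$.

\begin{lemma}\label{l:fit}
(i) If $g$ satisfies $LR$ and some positive measure favours $A$, then some finite model fits $(g,A)$.

(ii) Suppose that positive measures $\mu_1,\mu_2,\dots$ favour $A$, and that $\mu_k(g(E))/\mu_k(E)\to1$ for each non-empty $E\subseteq V$. Then for every $t$, some finite model with threshold $t$ fits $(g,A)$.
\end{lemma}

\begin{proof}
We build a list. At a given point, call a non-empty set $X$ \emph{safe} if $X\subseteq g(E)$ for every open $E\supseteq X$. Safe sets remain safe, and a union of safe sets is safe. By Lemmas~\ref{l:score} and~\ref{l:list}, it suffices to list only safe sets, to cover $g(A)$ by subsets of $A$ listed while $A$ is open, to close every set, and to permit the desired threshold.

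\emph{The main step.} Suppose that at some point $A$ is open, $Z\subseteq A$ is safe, $z\in Z$, and all deficits are at most $D$. Suppose also that at this point:
\begin{itemize}
\item[$(\dagger)$] whenever $A$ has least deficit in a linked family of open sets, $g(A)\subseteq g(E)$ for all $E$ in that family.
\end{itemize}
I claim that we can add at most $2^{|V|}+2$ safe entries, each with site $z$ and weight at most $D$, the last of which is $g(A)$, listed while $A$ is open.

First list $Z$, with a positive weight that is less than $d(A)$ and at least as great as every deficit smaller than $d(A)$. Then $A$ is still open, and any superset of $Z$ that is still open had deficit at least $d(A)$ to begin with.

Next, as long as some safe $X\supseteq Z$ with $X\not\subseteq A$ is included in an open set, list such an $X$ with weight $D$. Each such entry closes a set and does not affect $A$. So this process stops within $2^{|V|}$ entries.

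Let $Y\supseteq Z$ now be the largest safe subset of $A$, and let $\J$ be the family of open supersets of $Y$. Then $A\in\J$. To see that $\J$ is linked, take a non-empty $\I\subsetneq\J$ and put $X=\bigcap_{E\in\I}g(E)$. Since $Y$ is safe, $X\supseteq Y$, so every open superset of $X$ is in $\J$. Suppose that all of them are in $\I$. Then $X$ is safe and is included in an open set. As the process has stopped, $X\subseteq A$, and so $X=Y$. But then every member of $\J$ includes $X$, contradicting $\I\neq\J$. So some member of $\J\setminus\I$ includes $X$, as required.

When the step began, the members of $\J$ were open and $A$ had least deficit among them. By $(\dagger)$, $g(A)\subseteq g(E)$ for all $E\in\J$. Since $Y\subseteq g(A)$, every open superset of $g(A)$ is in $\J$. So $g(A)$ is safe, and we list it with weight $D$. This proves the claim.

\emph{Proof of (i).} We first show that if any set is open, then some open set has a safe subset. Take a minimal non-empty family $\J$ of open sets such that no open set outside $\J$ includes $X=\bigcap_{E\in\J}g(E)$. One exists, since the family of all open sets has this property. For non-empty $\I\subsetneq\J$, minimality gives an open $F\notin\I$ that includes $\bigcap_{E\in\I}g(E)$. Then $F\supseteq X$, so $F\in\J$. Thus $\J$ is linked. By $LR$, $X$ is non-empty, and by the choice of $\J$ it is safe.

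Let the quota be a measure $\mu$ favouring $A$. Until $A$ has a safe subset, keep listing safe subsets of open sets, with weight $\mu(V)$. Each entry closes all its supersets and changes no other deficit, and none is a subset of $A$. So we reach a point where $A$ is open and has a safe subset, and where $d(E)=\mu(E)$ for all open $E$. Here $(\dagger)$ holds, and we carry out the main step. We then list safe subsets of open sets with weight $\mu(V)$ until all sets are closed. The list permits every sufficiently small threshold.

\emph{Proof of (ii).} Pass to a subsequence along which each ratio $\mu_k(w)/\mu_k(v)$ converges in $[0,\infty]$. This partitions $V$ into classes $V_0,\dots,V_p$ such that the limit is finite and positive within a class, and is $0$ when $w$ is in a later class than $v$. The \emph{rank} of a non-empty set is the least $r$ such that it meets $V_r$. If $E$ has rank $r$, then $E\cap V_r\subseteq g(E)$, since otherwise $\mu_k(g(E))/\mu_k(E)$ would not tend to $1$. So singletons from $V_r$ are safe once all sets of lower rank are closed.

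Fix $s\in(t,1)$, let $\mu=\mu_k$ for a large $k$, and use the quota $s\mu$. We treat the ranks in increasing order. Every entry made for rank $r$ will meet $V_r$, and so will not affect sets of higher rank. If $r$ is not the rank of $A$, list each $\{v\}$, $v\in V_r$, with weight $\mu(v)$. For large $k$ this closes all sets of rank $r$.

If $r$ is the rank of $A$, put $N=V_r$ and $D=\mu(V_{r+1}\cup\dots\cup V_p)$. First list each $\{v\}$, $v\in N$, with weight $s\mu(v)$. Each open set $E$ now has deficit $s\mu(E\setminus N)\leq D$. There are two cases.
\begin{itemize}
\item If $A\subseteq N$, all the singletons of $A$ were listed while it was open, so $g(A)$ is already covered.
\item Otherwise $A$ is still open. By $(*)$, the members of a linked family of open sets agree on $N$, so their deficits are ordered as their $\mu$-measures are. Since $\mu$ favours $A$, $(\dagger)$ holds. Carry out the main step with $Z=\{z\}$, where $z\in A\cap N$.
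\end{itemize}
Finally, if $D>0$, list each $\{v\}$, $v\in N$, again with weight $D$. All sets of rank $r$ are now closed.

The total weight at a site $v\in N$ is at most $s\mu(v)+(2^{|V|}+3)D$. This is at most $\mu(v)$ for large $k$, because $D/\mu(v)\to0$. At every other site the total weight is $\mu(v)$. Since $t<s$, the list permits $t$.
\end{proof}

\begin{proposition}
A rule is valid if and only if it is derivable in $\mathbf{L}$. Every underivable rule fails in a finite model.
\end{proposition}

\begin{proof}
\emph{Soundness.} Reflexivity and Closure are immediate. Void holds because $X\nc\emptyset$ is true only if $\pi^{-1}X=\emptyset$. Suppose that linked conditionals $A_i\nc C_i$ are true, and put $E_i=\pi^{-1}A_i$. If all the $E_i$ are empty, the conclusions of $L-$ and $LR$ are true. Otherwise choose a non-empty $E_j$ of greatest cutoff. The $E_i$ satisfy the inclusions that define linkedness, and any set including $B(E_j)$ is non-empty. So the argument for Proposition~\ref{p:sound} gives $B(E_j)\subseteq B(E_i)$ for all $i$. Thus all the $E_i$ are non-empty, and Proposition~\ref{p:sound} gives the conclusion of $L-$. Also $\bigcap_iC_i\neq\emptyset$, so the rule $LR$ does not apply.

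\emph{Completeness.} Suppose that $A\nc C$ cannot be derived from the given premises. For $E\subseteq W$, let $g(E)$ be the intersection of all $X$ such that $E\nc X$ can be derived from them. By Reflexivity and Closure, $g(E)\subseteq E$, and $E\nc X$ can be derived just in case $g(E)\subseteq X$.

Let $V=W\setminus\bigcup\{X:g(X)=\emptyset\}$. Repeated use of Void gives $g(E)=g(E\cap V)$. Put $A'=A\cap V$. Then $g(A')\not\subseteq C$, so $A'\neq\emptyset$. Restricted to subsets of $V$, $g$ is a selection function. It satisfies $L-$ and $LR$, by the corresponding rules applied to the conditionals $E_i\nc g(E_i)$.

Let $\mu$ give mass $|V|$ to each member of $A'$ and mass $1$ to each other member of $V$. Then $\mu(E)\geq\mu(A')$ implies $E\supseteq A'$. So if $A'$ has least measure in a linked family, it is the intersection of that family. By $L-$, therefore, $\mu$ favours $A'$.

Lemma~\ref{l:fit}(i) gives a finite model fitting $(g,A')$. In it, $b(E)=b(E\cap V)\subseteq g(E)$ for all $E\subseteq W$, so the premises are true. But $b(A)=g(A')\not\subseteq C$.
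\end{proof}

\begin{proposition}
Let $\Gamma$ be a finite set of principles, each valid at some threshold. Then some selection function makes all substitution instances of $\Gamma$ true and violates $L-$.
\end{proposition}

\begin{proof}
Choose $n\geq3$ greater than the number of conditionals in any member of $\Gamma$. Let $V=\{z,u,w_1,\dots,w_n\}$, with indices modulo $n$, and put
\[G_i=\{z,w_i\},\qquad E_i=\{z,u,w_{i-1},w_i\},\qquad\I_i=\{E:G_i\subseteq E\subseteq E_i\}.\]
The families $\I_i$ are disjoint. Let $g(E)=G_i$ for $E\in\I_i$, and let $g(E)=E$ for all other $E$. The $E_i$ form a loop with intersection $\{z,u\}$, and $g(\{z,u\})\not\subseteq G_1$. So $L-$ fails.

I claim that for every $j$ and $t$, some model on $V$ with threshold $t$ agrees with $g$ outside $\I_j$. By symmetry let $j=n$. Give $z$ quota $M$ and every other world quota $1$. List, in order:
\begin{enumerate}
\item $\{z\}$, with weight $M$;
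\item the sets that contain $z$ and are included in no $E_i$, larger before smaller, each with site $z$ and weight $n+1$;
\item $G_{n-1},\dots,G_1$, each with site $z$ and weight $n+1$;
\item the singletons other than $\{z\}$, each with weight $1$.
\end{enumerate}
A set from stage 2 is closed by its own entry, so it yields itself. A set in $\I_i$ with $i<n$ includes no entry from stage 2. The first entry from stage 3 that it includes is $G_i$, which closes it, so it yields $G_i$. The remaining sets outside $\I_n$ are $\{z\}$, $\{z,u\}$ and the sets omitting $z$. Each of these closes at the last of its singletons, and so yields itself. For large $M$ the list permits $t$, which proves the claim.

The antecedents of a substitution instance of a member of $\Gamma$ determine fewer than $n$ subsets of $V$, and so miss some $\I_j$. The instance therefore has the same truth value under $g$ as in a model at a threshold where it is valid.
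\end{proof}

\begin{proposition}
If $t<t'$, then every principle valid at $t$ is valid at $t'$, and some rule valid at $t'$ is not valid at $t$.
\end{proposition}

\begin{proof}
The scoring that Lemma~\ref{l:score}(ii) extracts from a model with threshold $t'$ permits $t$. By Lemma~\ref{l:score}(i), the same function $b$ occurs at threshold $t$. This proves the first claim.

For the second, choose positive integers with $t<a/n<t'$, and a multiple $M$ of $n$ with $M(t'-a/n)>1/t'^2$. Let $V$ be the disjoint union of $X$, $U$ and $\{y\}$, where $|X|=n$ and $|U|=M$. Using cyclic shifts, assign an $a$-element set $P_u\subseteq X$ to each $u\in U$, so that each $x\in X$ lies in $P_u$ for exactly $Ma/n$ values of $u$. Consider the rule with premises
\[X\cup\{u\}\nc P_u\cup\{u\}\quad(u\in U),\qquad X\cup\{y\}\nc X,\qquad U\cup\{y\}\nc\{y\}\]
and conclusion $X\nc\emptyset$.

Suppose that the premises hold at threshold $t'$. By \textsc{threshold}, the last two give $\mu(U)\leq\mu(X)/t'^2$. Summing over the others gives $(Ma/n)\mu(X)+\mu(U)\geq t'M\mu(X)$. By the choice of $M$, $\mu(X)=0$, so the conclusion holds.

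For a countermodel at $t$, fix $s\in(t,a/n)$ and a small $\epsilon>0$. At each $x\in X$ put a token of weight $1$, whose score is counting measure on $\{x\}\cup\{u:x\in P_u\}$. At $y$ put a token of weight $\epsilon$, whose score is a mass of $\frac12$ on $y$. Let $\nu(x)=s$, $\nu(y)=s\epsilon$ and $\nu(u)=\epsilon^2$. Give the three kinds of antecedent the cutoffs $2$, $1$ and $\frac12$. In each case the left side of (\ref{e:cut}) is $0$, and the right inequalities are
\[sn+\epsilon^2\leq a,\qquad sn+s\epsilon\leq n,\qquad s\epsilon+M\epsilon^2\leq\epsilon.\]
These hold for small $\epsilon$. The scoring yields the stated consequents and permits $t$. The resulting model is on $V\supseteq X$, so it makes the conclusion false.
\end{proof}

\begin{proposition}
For any rule, conditions (a), (b) and (c) of Section 3 are equivalent.
\end{proposition}

\begin{proof}
In any model, sets that are linked in terms of $b$ have preimages that are linked in terms of $B$. So $b$ and $\mu$ satisfy \textsc{rarity}. Also $\mu(b(E))\geq t\mu(E)$. Hence (c) implies validity at all $t\geq\theta$, which gives (b). Clearly (b) implies (a).

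Suppose that (c) fails, and let $A\nc C$ be the conclusion of the rule. There are only finitely many pairs $(V,g)$ with $V\subseteq W$. So a single $g$ falsifies the rule and has measures $\mu_k$ as in (c) for values of $\theta$ tending to $1$. By \textsc{rarity}, each $\mu_k$ favours the non-empty set $A\cap V$. For every $t$, Lemma~\ref{l:fit}(ii) gives a model with threshold $t$ fitting $(g,A\cap V)$, and this model falsifies the rule. So (a) fails.
\end{proof}

\begin{proposition}
For every $t$, an unexceptional rule is valid at $t$ if and only if it is derivable in $\mathbf{L}$.
\end{proposition}

\begin{proof}
Derivable rules are valid. Take an underivable unexceptional rule with conclusion $A\nc C$, and define $g$ as in the proof of Proposition~\ref{p:complete}.

Consider the model with $S=W$, the identity map, the finest question, and a prior proportional to $2$ on $N$ and $1$ elsewhere. For a small enough threshold, $b(E)=E\cap N$ if $E$ meets $N$, and $b(E)=E$ otherwise. The premises are true in this model, so $b(E)\subseteq g(E)$ by soundness. Hence $g$ is a selection function on $W$, with $E\cap N\subseteq g(E)$ always, and with $g(E)=E$ when $E$ misses $N$.

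Let $\mu_k$ give mass $k$ to each world in $N$, mass $|W|$ to each world in $A\setminus N$, and mass $1$ to the rest. Then $\mu_k(g(E))/\mu_k(E)\to1$ for all non-empty $E$. Suppose that $A$ has least $\mu_k$-measure in a linked family. By $(*)$ all the members agree on $N$, so the choice of masses forces them all to include $A$. By $L-$, therefore, $\mu_k$ favours $A$. Lemma~\ref{l:fit}(ii) now gives a countermodel with threshold $t$.
\end{proof}

The next two proofs use three standard facts \cite{Schrijver}. First, a non-negative combination of vectors in $\mathbb{R}^d$ is a non-negative combination of at most $d$ of them (Carath\'eodory). Second, the solvability of a rational system of linear equations and strict or weak inequalities is decidable in polynomial time. Third, for a real matrix $H$, the system $Hx=0$ has a solution $x\geq0$ with $x_j>0$ if and only if every $c$ with $c^{\top}H\geq0$ has $(c^{\top}H)_j=0$ (Farkas).

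\begin{proposition}
For each rational $\theta\in[0,1)$, deciding whether a principle is valid at all thresholds $t>\theta$ is coNP-complete.
\end{proposition}

\begin{proof}
At any threshold, $A\nc\emptyset$ is valid just in case $A$ is unsatisfiable. This gives hardness.

Suppose that a principle built from $A_i\nc C_i$, $i\leq n$, fails in a model on $V$ with threshold $t>\theta$. Take the scoring given by Lemma~\ref{l:score}(ii) for the non-empty sets $A_i\cap V$. Replace its quota by $s\,m(v)$, where $s\in(\theta,t)$ is so close to $t$ that both inequalities in (\ref{e:cut}) are strict. For each false conditional, mark a token retained at its antecedent whose site is outside its consequent.

Associate with each token a vector in $\{0,1\}^{3n}$. For each $i$, it records whether the token's site is in $A_i$, and whether the token is counted on the left and on the right of (\ref{e:cut}). By Carath\'eodory's theorem, we can discard all but $3n$ of the unmarked tokens and reweight those kept, without changing the weighted sum of these vectors. In the same way, we can shrink the support of each remaining score to its site and at most $n$ other worlds, without changing its values on the $A_i$.

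Let $V'$ be the union of the new supports, so that $|V'|\leq4n(n+1)$. (If all the sets $A_i\cap V$ are empty, keep one token, so that $V'\neq\emptyset$.) Use the quota $s\,m'(v)+\delta$ on $V'$, where $m'$ is the new weight and $\delta>0$ is small. The same antecedents are non-empty as before, and (\ref{e:cut}) still holds. True conditionals stay true, because supports and sets of retained tokens have only shrunk. False ones stay false, because of the marked tokens.

So the principle is falsified by a scoring with at most $4n$ tokens and $4n(n+1)$ worlds, in which $\theta\,m(v)<\nu(v)$ for all $v$. Conversely, any such scoring permits some $t\in(\theta,1)$, and gives a countermodel by Lemma~\ref{l:score}(i).

To find one in nondeterministic polynomial time, guess the worlds, the sites, the supports, and the sign of each difference between a score's value on an antecedent and that antecedent's cutoff. These data fix the truth value of the principle. The remaining requirements form two rational linear systems of polynomial size, one in the scores and cutoffs, and one in the weights and quota.
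\end{proof}

\begin{proposition}
There is an orthogonal model on $V$ with threshold $t$ and $b(E_i)=G_i$ for all $i\leq n$ if and only if the pairs $(E_i,G_i)$ can be numbered so that \textsc{persistence} and \textsc{cancellation} hold.
\end{proposition}

\begin{proof}
Take a variable $x_{v,l}\geq0$ for each pair with $v\in G_l$, $l\leq n+1$, and consider the equations
\begin{equation}\label{e:orth}
\sum_{v\in E_i}\ \sum_{l\leq i}x_{v,l}=t\sum_{v\in E_i}\ \sum_{l\leq n+1}x_{v,l}\qquad(1\leq i\leq n).
\end{equation}
When these are combined with multipliers $c_i$, the coefficient of $x_{v,l}$ is $\Delta_c(v,l)$. Apply Farkas's lemma to each variable $x_{v,l(v)}$ and add the solutions. This shows that \textsc{cancellation} holds just in case (\ref{e:orth}) has a non-negative solution with $x_{v,l(v)}>0$ for all $v$.

\emph{Sufficiency.} Given such a solution, split each positive $x_{v,l}$ into finitely many states over $v$, said to be of level $l$. Proceeding level by level, make each state lighter than all states of lower level. Normalize, and take the finest question. This is an orthogonal model on $V$. By (\ref{e:orth}), the states over $E_i$ of level at most $i$ carry exactly the fraction $t$ of its mass. So they are exactly the states left open. They lie over members of $G_i$, by \textsc{persistence}. And they include a state over each $v\in G_i$, since then $l(v)\leq i$.

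\emph{Necessity.} We may assume that each answer lies over a single world. To see this, let $p_q$ be the distribution on $V$ conditional on the answer $q$, and suppose that $0<p_q(w)<1$. Let $q'$ be any answer. Both answers meet the preimage of $\{w\}\cup\supp p_{q'}$, so by \textsc{orthogonality} $p_q$ gives this set probability $1$. Hence the two supports share a world. Then $p_q$ and $p_{q'}$ agree on all sets containing that world, and so are equal. Thus every answer has support $V$, and $b(E)=E$ for all $E\subseteq V$. The uniform prior on $V$ with the finest question gives the same function, so we can use that model instead.

Let $\rho_k$ be the measure on $V$ contributed by the answers with the $k$th largest probability value, or zero if there is no such value. Put $F_0=0$ and $F_k=\rho_1+\dots+\rho_k$, and interpolate linearly to define $F_y$ for real $y\geq0$. Let $y_i$ be the least $y$ with $F_y(E_i)=t\mu(E_i)$. An answer over $E_i$ with the $k$th value is left open just in case $F_{k-1}(E_i)<t\mu(E_i)$, that is, just in case $k-1<y_i$. Hence
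\[G_i=E_i\cap\supp F_{y_i}.\]
Number the pairs so that $y_1\leq\dots\leq y_n$. Then \textsc{persistence} holds.

Write $F^{(l)}=F_{y_l}$ for $1\leq l\leq n$, with $F^{(0)}=0$ and $F^{(n+1)}=\mu$. For $v\in G_l$, let $x_{v,l}=F^{(l)}(v)-F^{(l')}(v)$, where $l'$ is the greatest index below $l$ with $v\in G_{l'}$, or $0$ if there is none. These numbers are non-negative, $x_{v,l(v)}>0$, and $\sum_lx_{v,l}=\mu(v)$. Moreover $\sum_{l\leq i}x_{v,l}=F^{(i)}(v)$ for $v\in E_i$. For if $v\in G_i$ the sum telescopes, and otherwise both sides vanish, the left by \textsc{persistence}. So (\ref{e:orth}) holds.
\end{proof}

\begin{proposition}
Let $\D$ be a nested family of non-empty subsets of $W$, and let $\emptyset\neq g(E)\subseteq E$ for $E\in\D$. Some model has $b=g$ on $\D$ if and only if $g(F)\subseteq g(E)$ whenever $E,F\in\D$ and $g(E)\subseteq F\subseteq E$.
\end{proposition}

\begin{proof}
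Necessity is $\Box-$. For sufficiency, let $E\in\D$. The maximal members of $\D$ properly included in $E$ are disjoint, so at most one includes $g(E)$. If one does, call it the \emph{successor} of $E$. By nestedness, no set is the successor of two sets. So $\D$ splits into maximal chains of successors $E_1\supsetneq\dots\supsetneq E_k$. Along each, $g(E_1)\supseteq\dots\supseteq g(E_k)$ by hypothesis.

A member of $\D$ that includes $g(E_k)$ meets $E_k$. It is not a proper subset of $E_k$, since $E_k$ has no successor. So it lies on the chain or properly includes $E_1$.

Let the quota be counting measure on $W$, and treat the chains in order of decreasing $|E_1|$. For each chain, list $g(E_k),\dots,g(E_1)$, giving $g(E_i)$ weight $|E_i|-|E_{i+1}|$, where $E_{k+1}=\emptyset$. By the previous paragraph, these entries do not affect members of later chains. So $E_i$ is closed exactly at its own entry, and yields $g(E_k)\cup\dots\cup g(E_i)=g(E_i)$. Lemmas~\ref{l:score} and~\ref{l:list} give the required model at any sufficiently small threshold.
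\end{proof}

\end{document}
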